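# Intersections of Weak Learners Can Raise the Exponent of the γ-VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ-VC dimension of a base class governs the number of samples needed for boosting with edge γ. Da Cunha, Larsen and Zou showed that passing from decision stumps to their intersections, the axis-parallel rectangles, increases it by only a polylogarithmic factor in $1/\gamma$. We show that this cannot be extended to general base classes. Say that a class has *boosting dimension* $D$ if its γ-VC dimension grows like $\gamma^{-2+2/(D+1)}$. For every fixed $k$ and large $d$, we construct a set system of VC dimension at most $d$ whose $j$-fold intersections have boosting dimension $(1+o(1))jd/k$ for $j=1,\dots,k$, and at least $d-3$ for $j=k$. The last value is optimal up to the additive $3$: we prove that no fixed number of intersections takes a system of VC dimension $d$ above $d$. Both results carry over to the exponent of combinatorial discrepancy.

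## 1 Introduction

A boosting algorithm builds an accurate classifier from hypotheses that have correlation at least $\gamma$ with the labels. These hypotheses are often composite: one fixes a family of elementary tests and lets the weak learner return a conjunction of a few tests, or a shallow decision tree over them. We ask how much this composition can cost in samples.

The relevant parameter is due to Alon, Gonen, Hazan and Moran [1]. We state it for set systems. Throughout, a set system $\mathcal F$ on a domain $\mathcal X$ is assumed to contain $\mathcal X$. Its base class is $\mathcal H_{\mathcal F}=\{\pm h_F:F\in\mathcal F\}$, where $h_F=2\cdot\mathbf 1_F-1$.

**Definition 1 (γ-VC dimension).** Let $\gamma\in(0,1]$. A finite set $P\subseteq\mathcal X$ is *γ-interpolated* by $\mathcal F$ if, for every labeling $c:P\to\{\pm1\}$ and every distribution on $P$, some $h\in\mathcal H_{\mathcal F}$ has $\mathbb E[c(x)h(x)]\ge\gamma$. The supremum of the sizes of such sets is denoted $\mathrm{VC}_\gamma(\mathcal F)$.

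Da Cunha, Larsen and Zou [6] proved that this parameter determines the sample complexity of boosting, up to a constant rescaling of $\gamma$. For a class of VC dimension $d$, it is $O_d(\gamma^{-2d/(d+1)})$ [1]. This suggests the following scale for its growth.

**Definition 2 (Boosting dimension).** The *boosting dimension* of $\mathcal F$ is
$$
\mathrm{bd}(\mathcal F)=\inf\left\{D\ge1:\ \mathrm{VC}_\gamma(\mathcal F)=O\big(\gamma^{-2D/(D+1)}\big)\right\}.
$$

Equivalently, $\frac12-\frac1{2\,\mathrm{bd}(\mathcal F)}$ is the growth exponent of the largest discrepancy of $\mathcal F$ on $n$ points (see Section 2). We write
$$
\mathcal F\sqcap\mathcal G=\{F\cap G:F\in\mathcal F,\ G\in\mathcal G\},\qquad
\mathcal F^{\cap k}=\{F_1\cap\dots\cap F_k:F_i\in\mathcal F\}.
$$
Decision trees of depth $k$ over $\mathcal F$ have the same boosting dimension as $\mathcal F^{\cap k}$.

**Intersections of Simple Classes.** For the standard geometric classes, intersections do not change the boosting dimension. In a fixed ambient dimension $t$, decision stumps have γ-VC dimension $\Theta_t(1/\gamma)$ [1, 6], and rectangles have γ-VC dimension $O_t(\gamma^{-1}\log^{t-1/2}(1/\gamma))$ [6]. Both have boosting dimension $1$. The discrepancy bound of Nikolov [16] behind the rectangle result has since been shown to be tight by Wei [18], Wengiel [19] and Lei [10]. Halfspaces in $\mathbb R^t$ have boosting dimension $t$ [1], and so do polytopes with a bounded number of facets, by the dual shatter function bound [14].

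In the same spirit, Matoušek [12] answered a question of Beck and Chen by showing that Cartesian products of two discs have essentially the discrepancy of discs. For products of general semialgebraic families, his bound is determined by the worst factor.

These results suggest that the rectangle theorem of [6] might be a case of a general identity $\mathrm{bd}(\mathcal F^{\cap k})=\mathrm{bd}(\mathcal F)$. We know of no earlier counterexample.

**Intersections Can Raise the Exponent.** Our main result is that the identity fails. The boosting dimension can grow linearly with the number of sets intersected.

**Theorem 1.** *There is a universal constant $C$ such that the following holds. For all integers $d\ge400$ and $2\le k\le\sqrt d$, there is a set system $\mathcal F$ with $\mathrm{VC}(\mathcal F)\le d$ such that, for every $1\le j\le k$,*
$$
\frac jk\,(d-3)\ \le\ \mathrm{bd}(\mathcal F^{\cap j})\ \le\ \frac jk\,d+Cj\sqrt d\,\ln d .
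$$
*The lower bound holds at every small scale: with $E=j(d-3)/k$, we have $\mathrm{VC}_\gamma(\mathcal F^{\cap j})=\Omega(\gamma^{-2E/(E+1)})$ as $\gamma\to0$.*

For fixed $k$ and large $d$, the $k$ intervals in Theorem 1 are disjoint. Each of the first $k$ levels of tree depth then has a strictly larger exponent than the one before it. Taking $k=2$ gives the following.

**Corollary 2.** *There are a set system $\mathcal F$ and constants $1<\alpha<\alpha'<2$ such that $\mathrm{VC}_\gamma(\mathcal F)=O(\gamma^{-\alpha})$ and $\mathrm{VC}_\gamma(\mathcal F^{\cap2})=\Omega(\gamma^{-\alpha'})$ as $\gamma\to0$.*

By [6], boosting conjunctions of two tests can therefore need polynomially more samples than boosting single tests with the same edge. Since $\mathcal F^{\cap2}$ is the restriction of the product system $\mathcal F\times\mathcal F$ to the diagonal, a Cartesian product can also have a larger discrepancy exponent than both of its factors. At the other end, $k=\lfloor\sqrt d\rfloor$ takes the boosting dimension from $O(\sqrt d\ln d)$ to at least $d-3$, nearly squaring it.

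**Limits on the Increase.** Let $\mathrm{VC}(\mathcal F)=d$. The primal shatter function bound [11] gives $\mathrm{bd}(\mathcal F^{\cap k})\le kd$, and the dual one [14, 3] gives $2^{d+1}$. Submultiplicativity of the factorization norm $\gamma_2$ [9, 13] shows that discrepancy exponents at most add under intersection. This preserves boosting dimension $1$, but says nothing once $\mathrm{bd}(\mathcal F)\ge2$. We prove the following.

**Theorem 3.** *For all set systems $\mathcal F,\mathcal G$ of finite VC dimension on the same domain,*
$$
\mathrm{bd}(\mathcal F\sqcap\mathcal G)\le\max\{\mathrm{VC}(\mathcal F),\mathrm{bd}(\mathcal G)\}
\qquad\text{and}\qquad
\mathrm{bd}(\mathcal F\sqcap\mathcal G)\le\mathrm{bd}(\mathcal F)\,\mathrm{bd}(\mathcal G).
$$
*Consequently, if $\mathrm{VC}(\mathcal F)\ge1$, then $\mathrm{bd}(\mathcal F^{\cap k})\le\min\{\mathrm{VC}(\mathcal F),\mathrm{bd}(\mathcal F)^k\}$ for every $k$.*

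The first inequality is an abstract counterpart of [12] that needs no cell decompositions. It shows that the value $d-3$ in Theorem 1 is within $3$ of the largest possible.

In summary, the exponent guaranteed by the VC dimension always survives intersections, while a class's advantage over that exponent can be almost entirely lost. Two questions remain open. Our separation needs large $d$, so the exponents in Corollary 2 are close to $2$, and we do not know whether one exists just above boosting dimension $1$. We also do not know whether the growth in $k$ can be faster than linear.

### 1.1 Overview of Techniques

The boosting dimension is determined by the singular values of weighted incidence matrices. Roughly, an $n\times n$ submatrix of density $n^{-1/D}$ with a flat spectrum witnesses boosting dimension $D$.

It is easy to create a large flat spectrum by combining simple matrices. The $n\times n$ Hadamard matrix is an entrywise product of $k$ sign matrices of rank $n^{1/k}$. However, each factor contains a smaller dense Hadamard matrix. As the γ-VC dimension is a maximum over all subsets of the domain, the factors are already as bad as the product.

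We remove these dense submatrices by restricting all factors to a common sparse support of density about $n^{-1/d}$. Intersecting the factors then multiplies their ranks but leaves the density essentially unchanged. The support needs two properties that pull in opposite directions. It must stay sparse on every subset of points, like a random matrix. It must also be close to a matrix of rank far below $n^{1/k}$, unlike a random matrix.

We obtain it by assigning random words to the points and the sets, and declaring an incidence when two words differ in every position. Sparsity follows from the near-independence of incidences. Low approximate rank follows from the square-root saving in the approximate degree of OR [5], the effect behind the quantum protocol for disjointness [4]. Sampling a product structure to make it look random while keeping a short representation is an idea used by Alon and Szegedy [2] and by Katz [8].

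Section 2 sets up the spectral tools, which are close to those of [13]. Section 3 proves Theorem 1. Section 4 proves Theorem 3, by chaining and by a real interpolation argument.

## 2 Spectral Background

For a finite $P\subseteq\mathcal X$ and $w\in\mathbb R^P$, put $w(F)=\sum_{x\in F\cap P}w_x$ and $\|w\|_{\mathcal F}=\max_{F\in\mathcal F}|w(F)|$. A labeling together with a distribution amounts to a vector with $\|w\|_1=1$. Hence $P$ is γ-interpolated exactly when $\max_{h\in\mathcal H_{\mathcal F}}\langle w,h\rangle\ge\gamma\|w\|_1$ for all $w$.

The identities $\langle w,h_F\rangle=2w(F)-w(\mathcal X)$ and $2w(F)=\langle w,h_F+h_{\mathcal X}\rangle$ give
$$
\|w\|_{\mathcal F}\le\max_{h\in\mathcal H_{\mathcal F}}\langle w,h\rangle\le3\|w\|_{\mathcal F}.\tag{1}
$$
The right inequality is the signed discrepancy comparison of [6]. The positive region of a depth-$k$ tree is a signed sum of at most $4^k$ members of $\mathcal F^{\cap k}$, and each member is such a region. So (1) also justifies our remark on trees.

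An *incidence matrix* of $\mathcal F$ has entries $M(x,y)=\mathbf 1_{F_y}(x)$, where $x$ ranges over a finite set of points and $(F_y)$ is a finite list of sets, possibly with repetitions. A *weighted incidence matrix* is an entrywise product $M\circ ab^\top$, where $a,b$ are Euclidean unit vectors. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|B\|_{S_p}=(\sum_i\sigma_i(B)^p)^{1/p}$. Every weighted incidence matrix has $\|B\|_{S_2}\le1$.

We quote a special case of the restricted invertibility theorem.

**Lemma 4 (Spielman and Srivastava [17]).** *If $v_1,\dots,v_t\in\mathbb R^{4r}$ satisfy $\sum_iv_iv_i^\top=I$, then there is a set $A$ of $r$ indices such that $\|\sum_{i\in A}w_iv_i\|_2^2\ge(r/t)\|w\|_2^2$ for all $w\in\mathbb R^A$.*

**Lemma 5.** *If a weighted incidence matrix $B$ of $\mathcal F$ has $\sigma_{4r}(B)>\gamma$, then $\mathrm{VC}_\gamma(\mathcal F)\ge r$.*

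*Proof of Lemma 5.* Write $B=M\circ ab^\top$. By continuity, we may assume that all $a_x^2$ are multiples of $1/t$ for some integer $t$. Let $z_x=(b_yM(x,y))_y$, so that $B^\top B=\sum_xa_x^2z_xz_x^\top$. Projecting onto the top $4r$ eigenvectors and rescaling gives a linear map $\Lambda$ into $\mathbb R^{4r}$, of operator norm at most $1/\gamma$, with
$$
\sum_xa_x^2(\Lambda z_x)(\Lambda z_x)^\top=I .
$$
Apply Lemma 4 to the list in which $\Lambda z_x/\sqrt t$ appears $ta_x^2$ times. The selected vectors are linearly independent, so they come from a set $A$ of $r$ distinct points. For $w\in\mathbb R^A$,
$$
\|w\|_{\mathcal F}^2\ge\sum_yb_y^2\,w(F_y)^2=\Big\|\sum_{x\in A}w_xz_x\Big\|_2^2\ge\gamma^2r\|w\|_2^2\ge\gamma^2\|w\|_1^2 .
$$
By (1), $A$ is γ-interpolated. ∎

**Lemma 6.** *Let $P$ be a set of $s\ge1$ points that is γ-interpolated by $\mathcal F$. Let $N$ be the number of traces of $\mathcal F$ on $P$, and put $\rho=\gamma s/(11\sqrt{\ln2N})$.*

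1. *For every subspace $V\subseteq\mathbb R^P$ of dimension at most $s/2$, some $\mathbf 1_F$ with $F\in\mathcal F$ has Euclidean distance at least $\rho$ from $V$.*
2. *Some weighted incidence matrix $B$ of $\mathcal F$ has $\sigma_{\lceil s/2\rceil}(B)\ge\rho/s$.*

*Proof of Lemma 6.* Let $\mathcal Q$ be the set of symmetric matrices with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\ge s/2$. Fix $Q\in\mathcal Q$ and let $w$ be a centered Gaussian vector with covariance $Q$. Since $Q_{xx}\le1$,
$$
\mathbb E\|w\|_1=\sqrt{2/\pi}\,\sum_x\sqrt{Q_{xx}}\ge\frac{s}{\sqrt{2\pi}} .
$$
By (1) and the Gaussian maximal inequality,
$$
\frac\gamma3\,\mathbb E\|w\|_1\le\mathbb E\|w\|_{\mathcal F}\le\sqrt{2\ln2N}\,\max_F\sqrt{\mathbf 1_F^\top Q\mathbf 1_F}.
$$
As $6\sqrt\pi<11$, we get $\max_F\mathbf 1_F^\top Q\mathbf 1_F\ge\rho^2$. Taking $Q$ to be the projection onto $V^\perp$ proves the first claim.

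By the minimax theorem, there is a distribution $\nu$ on traces such that $\Sigma=\mathbb E_\nu[\mathbf 1_F\mathbf 1_F^\top]$ satisfies $\operatorname{tr}(Q\Sigma)\ge\rho^2$ for all $Q\in\mathcal Q$. With weights $a_x=s^{-1/2}$ and $b_F=\nu(F)^{1/2}$, we have $\Sigma=sBB^\top$. Let $Q$ project onto the eigenvectors of $\Sigma$ of index at least $\lceil s/2\rceil$. Then $\rho^2\le s^2\sigma_{\lceil s/2\rceil}(B)^2$. ∎

For $D>1$, let $\Phi_D(\mathcal F)$ be the supremum of $\|B\|_{S_p}$ over the weighted incidence matrices of $\mathcal F$, where
$$
p=\frac{2D}{D+1},\qquad\text{that is,}\qquad\frac1p=\frac12+\frac1{2D}.
$$
This quantity is nonincreasing in $D$.

**Lemma 7.** *If $\mathcal F$ has finite VC dimension, then $\mathrm{bd}(\mathcal F)=\inf\{D>1:\Phi_D(\mathcal F)<\infty\}$.*

*Proof of Lemma 7.* Suppose $\mathrm{VC}_\gamma(\mathcal F)\le c\gamma^{-p}$ for all $\gamma$. Lemma 5 gives $\sigma_{4r}(B)\le(c/r)^{1/p}$ for all $r$ and all weighted incidence matrices $B$. Since also $\sigma_1(B)\le1$, their $S_{p'}$ norms are bounded for each $p'>p$.

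Conversely, suppose the $S_p$ norms are bounded and $s$ points are γ-interpolated. The Sauer–Shelah lemma gives $\ln2N=O(\ln2s)$. Lemma 6(2) then gives $\gamma s^{1/p}=O(\sqrt{\ln2s})$, so $s=O(\gamma^{-p'})$ for each $p'>p$. ∎

The link to discrepancy follows. An incidence matrix $M$ with $N$ columns has discrepancy $O(\sqrt{\ln2N})\cdot\gamma_2(M)$ [13], where $\gamma_2(M)=\max_{a,b}\|M\circ ab^\top\|_{S_1}$ [9]. On $s$ points, Hölder's inequality gives $\gamma_2(M)\le s^{1/2-1/(2D)}\Phi_D(\mathcal F)$. In the other direction, (1) shows that a γ-interpolated set of size $s$ has discrepancy at least $\gamma s/3$.

## 3 A Class That Gains from Every Intersection

In this section we prove Theorem 1. Fix $d\ge400$ and $2\le k\le\sqrt d$, and put
$$
K=d-3,\qquad T=d^3,\qquad q=d^6 .
$$
Implied constants, and the meaning of "large $\ell$", may depend on $d$ and $k$.

### 3.1 Construction

We build one finite block for each large integer $\ell$. Let $n=2^{k\ell}$, $L=\ln n$ and $R=\lceil4L\rceil\le5L$. Let $m$ be the largest integer for which $\varepsilon:=(1-1/q)^m$ is at least $n^{-1/K}$. Then
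$$
n^{-1/K}\le\varepsilon\le2n^{-1/K},\qquad m\le qL/K.\tag{2}
$$

The points $P_\ell$ and the indices $Y_\ell$ are two copies of $(\mathbb F_2^\ell)^k$. We write $x=(x^1,\dots,x^k)$, and likewise for $y$. Give each point a word $u_x\in[q]^m$ and each index a word $v_y\in[q]^m$. Let $\operatorname{agr}$ count the positions in which two words agree. Each index $y$ contributes the $k+1$ sets
$$
S_y=\{x\in P_\ell:\operatorname{agr}(u_x,v_y)=0\},\qquad
F_{y,i}=\{x\in S_y:\langle x^i,y^i\rangle=1\}\quad(1\le i\le k),
$$
with inner products over $\mathbb F_2$. Let $\mathcal F_\ell$ be the collection of all these sets.

For $1\le j\le k$, put $n_j=2^{j\ell}$. Let $W_j$ be the $n_j\times n_j$ matrix
$$
W_j(x,y)=\mathbf 1_{S_y}(x)\,(-1)^{\langle x,y\rangle},
$$
where $x$ and $y$ range over the vectors whose last $k-j$ parts are zero.

**Lemma 8 (Existence of good words).** *For every large $\ell$, the words can be chosen so that:*

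- *(a) Any two of the $2n$ words agree in at most $R$ positions.*
- *(b) For every $A\subseteq P_\ell$ with $|A|\le n^{1/d}$, at most $|A|$ indices $y$ have $|S_y\cap A|\ge T$.*
- *(c) For every $A\subseteq P_\ell$ with $|A|=d+1$, fewer than $3d^2$ indices $y$ have $|S_y\cap A|\ge d-2$.*
- *(d) For every $j$, we have $\|W_j\|_{S_2}^2\ge\varepsilon n_j^2/2$ and $\|W_j\|_{S_4}^4\le6k\varepsilon^2n_j^3$.*

*Proof of Lemma 8.* Choose all words independently and uniformly.

**Property (a).** The agreement $X$ of two words is binomial with mean $m/q\le L/K$. Hence $\mathbb Ee^X\le e^{(e-1)L/K}\le n$, and $\Pr[X\ge R]\le n^{-3}$. A union bound shows that (a) fails with probability at most $2/n$.

For (b) and (c), condition on point words that pairwise agree in at most $R$ positions. The sets $S_y$ are then independent. Fix $t\le T$ distinct points, and let $c_i$ be the number of distinct symbols that their words have in position $i$. At least $t-c_i$ pairs agree in that position, so $\sum_ic_i\ge tm-\binom t2R$. The probability that $S_y$ contains all $t$ points is therefore
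$$
\prod_{i=1}^m\Big(1-\frac{c_i}q\Big)\le\Big(1-\frac1q\Big)^{tm-\binom t2R}\le\varepsilon^te^{t^2R/q}\le\big(2n^{-1/K+5/d^3}\big)^t\le\theta^t,\tag{3}
$$
where $\theta=n^{-1/K+6/d^3}$ and $\ell$ is large.

**Property (b).** Let $|A|=s\le n^{1/d}$. Since $1/K-1/d\ge3/d^2$, inequality (3) gives
$$
\Pr[|S_y\cap A|\ge T]\le(s\theta)^T\le n^{-3d+6}\le n^{-3}.
$$
The probability that some $A$ of size $s$ has at least $s$ such indices is at most $n^s\cdot n^s\cdot n^{-3s}$. The sum over $s\ge1$ is at most $2/n$.

**Property (c).** Let $|A|=d+1$. By (3), for large $\ell$,
$$
\Pr[|S_y\cap A|\ge d-2]\le\binom{d+1}3\theta^{d-2}\le\binom{d+1}3n^{-1-1/d+6/d^2}\le n^{-1-1/(2d)}.
$$
So (c) fails with probability at most $n^{d+1}\big(n\cdot n^{-1-1/(2d)}\big)^{3d^2}=n^{1-d/2}$.

**Property (d).** Here we do not condition. The event $x\in S_y$ has probability $\varepsilon$ even when one of its two words is fixed, so these events are pairwise independent. Also $\varepsilon n_j\ge n^{1/k-1/K}\to\infty$. By Chebyshev's inequality, the first bound in (d) fails with probability $o(1)$.

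For the second bound, expand
$$
\mathbb E\|W_j\|_{S_4}^4=\sum_{x,x',y,y'}(-1)^{\langle x+x',y+y'\rangle}\Pr[x,x'\in S_y\cap S_{y'}].
$$
The terms with $x=x'$ or $y=y'$ contribute at most $\varepsilon n_j^2+2\varepsilon^2n_j^3\le3\varepsilon^2n_j^3$. All remaining terms have the same probability, and their signs sum to
$$
n_j^2\sum_{z\ne0,\ z'\ne0}(-1)^{\langle z,z'\rangle}=-n_j^2(n_j-1)\le0 .
$$
By Markov's inequality, the second bound fails with probability at most $1/(2k)$ for each $j$.

The total failure probability is at most $1/2+o(1)$, so a good choice exists. ∎

Fix good words for every $\ell\ge\ell_0$, with $\ell_0$ large. Let $\mathcal X$ be the disjoint union of the $P_\ell$, and set
$$
\mathcal F=\{\mathcal X\}\cup\bigcup_{\ell\ge\ell_0}\mathcal F_\ell .
$$

**Lemma 9.** $\mathrm{VC}(\mathcal F)\le d$.

*Proof of Lemma 9.* Suppose that a set $A$ of $d+1$ points is shattered. Each pair in $A$ is the trace of a set other than $\mathcal X$, so $A$ lies in a single block. Every set contributed by $y$ is contained in $S_y$. By (c), the number of traces of size $d-2$ is therefore less than $3d^2(k+1)\le3d^2(\sqrt d+1)$. For $d\ge400$ this is smaller than $\binom{d+1}3$, a contradiction. ∎

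### 3.2 Lower Bound

**Theorem 10 (Theorem 1 restated, lower bound).** *Let $1\le j\le k$ and $E=jK/k$. Then $\mathrm{VC}_\gamma(\mathcal F^{\cap j})=\Omega(\gamma^{-2E/(E+1)})$ as $\gamma\to0$.*

*Proof of Theorem 10.* Fix a block. Let $r$ be the number of singular values of $W_j$ that are at least $\sqrt{\varepsilon n_j}/2$. The others contribute at most $\varepsilon n_j^2/4$ to $\|W_j\|_{S_2}^2$. By (d) and Cauchy–Schwarz,
$$
(\varepsilon n_j^2/4)^2\le r\cdot6k\varepsilon^2n_j^3,
$$
so $r\ge n_j/(96k)$.

For $I\subseteq[j]$, let $F_{y,I}=\bigcap_{i\in I}F_{y,i}$, with $F_{y,\emptyset}=S_y$. These sets belong to $\mathcal F^{\cap j}$, and
$$
W_j(x,y)=\mathbf 1_{S_y}(x)\prod_{i=1}^j\big(1-2\cdot\mathbf 1_{F_{y,i}}(x)\big)=\sum_{I\subseteq[j]}(-2)^{|I|}\mathbf 1_{F_{y,I}}(x).
$$
Thus $W_j=MZ$, where $M$ is the $n_j\times2^jn_j$ incidence matrix of the sets $F_{y,I}$, and $Z$ is a stack of identity matrices scaled by the numbers $(-2)^{|I|}$. The operator norm of $Z$ is $5^{j/2}$.

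Uniform weights give the weighted incidence matrix $B=M/(2^{j/2}n_j)$. Since $\varepsilon\ge n^{-1/K}=n_j^{-1/E}$,
$$
\sigma_r(B)\ge\frac{\sqrt{\varepsilon n_j}}{2\cdot10^{j/2}\,n_j}\ge\frac{n_j^{-(E+1)/(2E)}}{2\cdot10^{j/2}} .
$$
By Lemma 5, $\mathrm{VC}_\gamma(\mathcal F^{\cap j})\ge\lfloor n_j/(384k)\rfloor$ whenever $\gamma$ is below the right-hand side. Given a small $\gamma$, choose the largest $\ell$ for which this holds. Consecutive values of $n_j$ differ by the constant factor $2^j$, so $n_j=\Omega(\gamma^{-2E/(E+1)})$. ∎

### 3.3 Upper Bound

We use the small-error approximate degree bound for OR, in its symmetrized form.

**Lemma 11 (Buhrman, Cleve, de Wolf and Zalka [5]).** *There is a universal constant $C_0$ with the following property. For every integer $R\ge1$ and every $\eta\in(0,1/3]$, there is a real univariate polynomial $g$ of degree at most $C_0\sqrt{R\ln(1/\eta)}$ such that $|g(0)-1|\le\eta$ and $|g(i)|\le\eta$ for $i=1,\dots,R$.*

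Fix $1\le j\le k$, and put
$$
C=36C_0+1,\qquad D_1=\frac dk+C\sqrt d\ln d,\qquad D=jD_1 .
$$
We show that on every subset of a block, all $j$-fold intersections lie close to a small subspace.

**Lemma 12.** *Let $\ell$ be large and let $A\subseteq P_\ell$ have $s\ge1$ points. There is a subspace $V_A\subseteq\mathbb R^A$ of dimension at most $s/4$ such that the indicator on $A$ of every intersection of $j$ members of $\mathcal F_\ell$ has squared distance $O(s^{1-1/D})$ from $V_A$. The implied constant does not depend on $\ell$ or $A$.*

*Proof of Lemma 12.* If $s<16(3k)^{2k}$, take $V_A=\{0\}$. Otherwise there are two cases.

**Case 1: $s\le n^{D/d}$.** Here we use sparsity. Let $r=\lfloor s^{1/D}\rfloor$, so that $s^{1/D}/2\le r\le n^{1/d}$. Call an index $y$ *heavy* if $|S_y\cap A|\ge4Ts/r$.

Let $A'$ be a uniformly random $r$-element subset of $A$. For heavy $y$, the variable $|S_y\cap A'|$ is hypergeometric, with mean at least $4T$ and variance at most its mean. By Chebyshev's inequality, it is at least $T$ with probability at least $1/2$. By (b), at most $r$ indices have $|S_y\cap A'|\ge T$, whatever $A'$ is. Hence there are at most $2r$ heavy indices, and they contribute at most $2r(k+1)\le3kr$ sets.

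Let $V_A$ be spanned by the indicators of the $j$-fold intersections of these sets. Then
$$
\dim V_A\le(3kr)^j\le(3k)^ks^{1/D_1}\le(3k)^k\sqrt s\le s/4 .
$$
Every other intersection is contained in some $S_y$ with $y$ not heavy. It has fewer than $4Ts/r\le8Ts^{1-1/D}$ points in $A$, which bounds its squared distance from $0\in V_A$.

**Case 2: $s>n^{D/d}$.** Here we use low approximate rank. Put $\lambda=(\ln s)/D$, so that $L<d\lambda$. Let $\eta=e^{-\lambda/2}$, which is at most $1/3$ for large $\ell$. Lemma 11 provides a polynomial $g$ of degree
$$
J\le C_0\sqrt{5L\lambda/2}\le2C_0\sqrt d\,\lambda .
$$
By (a), the function $f_y(x)=g(\operatorname{agr}(u_x,v_y))$ is within $\eta$ of $\mathbf 1_{S_y}$ at every point. Likewise, $f_y(x)\,\mathbf 1[\langle x^i,y^i\rangle=1]$ is within $\eta$ of $\mathbf 1_{F_{y,i}}$.

For fixed $y$, the agreement is a linear function of the $mq$ Boolean features $\mathbf 1[u_x(t)=c]$, where $t\in[m]$ and $c\in[q]$. So $f_y$ is a combination of multilinear monomials of degree at most $J$ in these features. The number of such monomials is
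$$
\sum_{i\le J}\binom{mq}i\le q^{3J}(1+q^{-3})^{mq}\le\exp\big(18J\ln d+m/q^2\big).
$$

Let $U\subseteq\mathbb R^A$ be spanned by the products of one such monomial with one function $\mathbf 1[x^i=z]$, where $i\in[k]$ and $z\in\mathbb F_2^\ell$. This space contains all the approximations above. We have $2^\ell=e^{L/k}\le e^{d\lambda/k}$, and (2) gives $m/q^2\le L/d<\lambda$. Therefore
$$
\dim U\le k\exp\Big(\big(d/k+36C_0\sqrt d\ln d+1\big)\lambda\Big)\le k\,e^{(D_1-1)\lambda}.
$$

Let $V_A$ be spanned by the pointwise products of $j$ elements of $U$. Since $e^{jD_1\lambda}=s$ and $\lambda>L/d$, for large $\ell$ we get
$$
\dim V_A\le(\dim U)^j\le(ke^{-\lambda})^js\le s/4 .
$$
The product of $j$ approximations differs from the indicator of the corresponding intersection by at most $(1+\eta)^j-1\le2^j\eta$ at each point. The squared distance is thus at most $4^j\eta^2s=4^js^{1-1/D}$. ∎

With this in place, we can bound the γ-VC dimension of the whole system.

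**Theorem 13 (Theorem 1 restated, upper bound).** *For $1\le j\le k$, we have $\mathrm{bd}(\mathcal F^{\cap j})\le jd/k+Cj\sqrt d\ln d$.*

*Proof of Theorem 13.* Let $P$ be a set of $s\ge4$ points that is γ-interpolated by $\mathcal F^{\cap j}$. Let $V\subseteq\mathbb R^P$ be spanned by the all-ones vector and by the spaces $V_{P\cap P_\ell}$ for the blocks that meet $P$, each extended by zero. Then $\dim V\le1+s/4\le s/2$.

Every member of $\mathcal F^{\cap j}$ is $\mathcal X$, is empty, or is an intersection of $j$ sets from one block, with repetitions allowed. By Lemma 12, its indicator has distance $O(s^{1/2-1/(2D)})$ from $V$. By Lemma 9 and the Sauer–Shelah lemma, there are at most $(s+1)^{dj}$ traces on $P$. Lemma 6(1) now gives
$$
\gamma s=O\big(s^{1/2-1/(2D)}\sqrt{\ln s}\big).
$$
Hence $s=O(\gamma^{-p})$ for every $p>2D/(D+1)$, so $\mathrm{bd}(\mathcal F^{\cap j})\le D$. ∎

Lemma 9 and Theorems 10 and 13 together prove Theorem 1.

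## 4 General Bounds for Intersections

In this section we prove Theorem 3. Let $\mathcal F$ and $\mathcal G$ now be arbitrary set systems of finite VC dimension on the same domain. Then $\mathcal F\sqcap\mathcal G$ has polynomially many traces on finite sets, so Lemma 7 applies to it. Each of its weighted incidence matrices has the form $M\circ B$, where $M$ is an incidence matrix of $\mathcal F$ and $B=M'\circ ab^\top$ is a weighted incidence matrix of $\mathcal G$.

**Theorem 14 (Theorem 3 restated, first bound).** $\mathrm{bd}(\mathcal F\sqcap\mathcal G)\le\max\{\mathrm{VC}(\mathcal F),\mathrm{bd}(\mathcal G)\}$.

*Proof of Theorem 14.* Let $d=\mathrm{VC}(\mathcal F)$, take $D>\max\{d,\mathrm{bd}(\mathcal G)\}$, and put $p=2D/(D+1)$. By Lemma 7, $\Phi_D(\mathcal G)$ is finite, and it suffices to bound $\|M\circ B\|_{S_p}$ uniformly.

Delete the rows with $a_x=0$, and let $\mu(x)=a_x^2$. For $i\ge0$, let $\mathcal N_i$ be a maximal family of traces of $\mathcal F$ with pairwise distances $\mu(F\triangle F')>2^{-i}$. Haussler's packing theorem [7] states that
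$$
|\mathcal N_i|\le e(d+1)(2e\cdot2^i)^d .
$$
For some finite $i_0$, the family $\mathcal N_{i_0}$ contains every trace. For $i\ge1$, assign to each member of $\mathcal N_i$ a parent in $\mathcal N_{i-1}$ within distance $2^{1-i}$. Give the member of $\mathcal N_0$ the parent $\emptyset$. Following the parents of each column writes $M=\sum_{i=0}^{i_0}M_i$, where $M_i$ has at most $|\mathcal N_i|$ distinct columns. Each such column $g$ is the difference between a set and its parent, so $\|g\circ a\|_2^2\le2^{1-i}$.

Fix $i$, and group the column indices into sets $Y_g$ according to their column $g$ in $M_i$. The block $B_g$ of $M_i\circ B$ on $Y_g$ is an incidence matrix of $\mathcal G$ with row weights $g\circ a$ and column weights $b|_{Y_g}$. Hence
$$
\|B_g\|_{S_p}\le\Phi_D(\mathcal G)\,2^{(1-i)/2}\,\|b|_{Y_g}\|_2 .
$$
Since $p\le2$, the function $X\mapsto\operatorname{tr}X^{p/2}$ is subadditive on positive semidefinite matrices [15]. Applying this to $\sum_gB_gB_g^\top$, and then Hölder's inequality, gives
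$$
\|M_i\circ B\|_{S_p}^p\le\sum_g\|B_g\|_{S_p}^p\le\Phi_D(\mathcal G)^p\,2^{(1-i)p/2}\,|\mathcal N_i|^{1-p/2}=O\big(2^{-i(D-d)/(D+1)}\big).
$$
As $D>d$, the triangle inequality over $i$ yields the required uniform bound. ∎

**Theorem 15 (Theorem 3 restated, second bound).** $\mathrm{bd}(\mathcal F\sqcap\mathcal G)\le\mathrm{bd}(\mathcal F)\,\mathrm{bd}(\mathcal G)$.

*Proof of Theorem 15.* Take $D>\mathrm{bd}(\mathcal F)$ and $E>\mathrm{bd}(\mathcal G)$, and put $p=2D/(D+1)$. By Lemma 7, $\sigma_i(B)=O(i^{-1/2-1/(2E)})$.

Fix an integer $t\ge1$ and let $r=\lceil t^{1/D}\rceil$. Write $B=B'+B''$, where $B'$ consists of the first $r$ terms of a singular value decomposition. Summing the singular values gives
$$
\|B'\|_{S_1}=O\big(r^{1/2-1/(2E)}\big),\qquad\|B''\|_{S_2}=O\big(r^{-1/(2E)}\big).
$$
Applying the definition of $\Phi_D$ to each rank-one term of $B'$ gives $\|M\circ B'\|_{S_p}\le\Phi_D(\mathcal F)\|B'\|_{S_1}$. Since $M$ has entries in $\{0,1\}$, we also have $\|M\circ B''\|_{S_2}\le\|B''\|_{S_2}$. By Weyl's inequality,
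$$
\begin{aligned}
\sigma_{2t}(M\circ B)&\le\sigma_t(M\circ B')+\sigma_t(M\circ B'')\\
&=O\big(t^{-1/2-1/(2D)}r^{1/2-1/(2E)}+t^{-1/2}r^{-1/(2E)}\big)\\
&=O\big(t^{-1/2-1/(2DE)}\big).
\end{aligned}
$$
So $\Phi_{D'}(\mathcal F\sqcap\mathcal G)$ is finite for every $D'>DE$, and Lemma 7 completes the proof. ∎

The bound on $\mathrm{bd}(\mathcal F^{\cap k})$ in Theorem 3 follows by induction on $k$, starting from the system $\{\mathcal X\}$, which has boosting dimension $1$.
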